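\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The price of side-by-side bidding\\ with perfect and imperfect bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer delegates first-price bidding to $n$ agents and rewards each of them from its own bids and wins only. We determine how much of the coordinated surplus she can secure. When bids are executed exactly, the worst-case fraction is $1/(1+\frac12+\dots+\frac1n)$ if the agents have the same information on the outside competition, and $1/n$ otherwise. The upper bounds use reserve prices and a fixed tie-breaking order, and they hold for all bounded non-degenerate contracts and all mixed equilibria. A small multiplicative noise with known law and full support removes this barrier. For lognormal noise of scale $\sigma$, one explicit randomized contract, independent of the market, has expected loss $\tilde O(\sqrt\sigma)$ times the value of the item. This holds in every equilibrium in the first case, and in the best equilibrium in the second. Best-response iterations converge under this contract.
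\end{abstract}

\section{Context}

An advertiser often works with several bidding agents, because they reach different suppliers or hold different data. Whenever two of them meet in an auction, each learns to outbid the other with the advertiser's money. Heymann studied duplicated requests in second-price auctions~\cite{heymann2020}, and then proposed a first-price model of this \textit{side-by-side bidding}~\cite{heymann2025}. In that model two \textit{imperfect} bidders submit noisy best responses, and the results concern the convergence of best-response iterations and the uniqueness of their limit.

We address the question that motivates the model: \textit{how much does side-by-side bidding cost a buyer who instructs her agents as well as she can?} If she could credit every agent with the total surplus, the coordinated optimum would be an equilibrium. Rival platforms do not pool their logs, however. We therefore allow her to give each agent any objective that it can compute from its own bids and wins. The difficulty is that an agent that loses is not told whether it lost to a teammate or to an outsider.

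The answer depends on whether the bidders are perfect. Write $H_n=1+\frac12+\dots+\frac1n$. The table gives the worst case, over markets, of the fraction of the coordinated surplus that the buyer can obtain. In the last column the market is fixed before the noise vanishes.

\begin{center}
\begin{tabular}{l|c|c}
information on the competition & perfect bidders & lognormal noise, $\sigma\downarrow0$\\\hline
common & $1/H_n$ & $1$ (every equilibrium)\\
private & $1/n$ & $1$ (best equilibrium)
\end{tabular}
\end{center}

For perfect bidders, Theorem~\ref{th:perfect} shows that no bounded non-degenerate contract improves, in the worst case, on hiring a random subset of the agents. This covers value shading, bid caps, bid fees and rewards for losing. Proposition~\ref{prop:values} shows that $1/H_n$ is also the exact small-noise answer in the model of~\cite{heymann2025}, extended to $n$ bidders, when the buyer chooses only the agents' values.

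For imperfect bidders with known noise laws, Theorem~\ref{th:imperfect} gives a contract under which self-competition disappears. The agents aim at a randomly shifted grid, so that a clearing price close to the grid almost certainly belongs to the team. They never see this price, but the noise lets each of them estimate its own effect on it from its wins.

Several ingredients come from elsewhere. The lottery that guarantees $1/H_n$ has the weights of the Hart--Mas-Colell potential~\cite{hart}. Logarithmic bounds of this kind are known for unique coverage~\cite{demaine} and for pricing to a submodular buyer~\cite{babaioff}, which is the closest work to Theorem~\ref{th:perfect}. There, as in models of competition with partial overlap~\cite{armstrong}, sellers maximize profit. What is new in Theorem~\ref{th:perfect} is the matching bound against all contracts. Dai and Toikka~\cite{dai} reach a related conclusion, that robust incentives must be team-based, in a moral hazard model with unknown actions.

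Theorem~\ref{th:imperfect} combines marginal contribution payoffs~\cite{groves,wolpert}, potential games~\cite{monderer} and importance weighting~\cite{bottou}. Marking bids by their last digits recalls code bidding in spectrum auctions~\cite{cramton}, and Rahman~\cite{rahman} shows in another setting that hidden randomization enlarges what contracts can enforce. Unlike the members of a bidding ring that holds a preliminary auction~\cite{mcafee}, our agents exchange neither messages nor money.

\section{Model}

There are $n\ge2$ bidders, and the buyer's value is normalized to $1$. A \textit{market} is the joint law of $(c,S,t_1,\dots,t_n)$. Here $c>0$ is the larger of the reserve price and the highest exogenous bid, and $S\subseteq\{1,\dots,n\}$ is the set of bidders that receive the request. The signal $t_i$ of bidder $i$ takes finitely many values and reveals whether $i\in S$.

A bidder in $S$ chooses an \textit{intended bid} $b_i\in[0,1]$ from its signal, and the other bidders have $b_i=0$. As in~\cite{heymann2025}, the submitted bid is
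\[
\hat b_i=b_i\cdot\varepsilon_i ,
\]
where $\varepsilon_i>0$ has CDF $N_i$ and is independent of everything else. The bidders are \textit{perfect} if $\varepsilon_i=1$ for all $i$. The highest submitted bid wins if it is at least $c$, and ties between bidders go to the smallest index. The buyer's surplus is
\[
W=\E\big[(1-\max_i\hat b_i)\,\one\{\max_i\hat b_i\ge c\}\big].
\]
The \textit{coordinated surplus} $\OPT$ is the supremum of $W$ over all strategy profiles of perfect bidders.

A market has a \textit{common landscape} if there is a context $z$, determined by each of the signals, such that $c$ is independent of $(S,t_1,\dots,t_n)$ given $z$. We then write $Q_z$ for the CDF of $c$ given $z$. The bidders may still differ in their access and in what they know about who else is present. In~\cite{heymann2025} there is one context and $S=\{1,2\}$.

A \textit{contract} for bidder $i$ consists of a Borel menu of allowed intended bids, containing $0$, and a bounded Borel payment that depends on $b_i$, on $\hat b_i$ and on whether $i$ wins. Payments are scores and are not deducted from $W$; an affine rescaling makes them nonnegative and as small as desired. A constant payment would make every profile an equilibrium, so we require contracts to be \textit{non-degenerate}: among the bids of the menu whose payment does not depend on winning, no two have the same expected payment. The buyer may draw the contracts from a lottery, once, and announce them to her bidders.

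Bidders maximize their expected payment,\footnote{The bidders of~\cite{heymann2025} disregard their own noise. Their objective is the limit, as $s\to0$, of the contract that pays $(1-b_i)/\Pr(|\varepsilon_i-1|\le s)$ for a win with $|\varepsilon_i-1|\le s$.} and \textit{equilibrium} means mixed Bayes--Nash equilibrium. A \textit{correlated equilibrium} is a random profile of pure strategies, independent of the market and the noise, at which no bidder gains by changing its bid as a function of its signal and of that bid.

\section{The price with perfect bidders}

A \textit{stand-alone bid} for the signal $t_i$ is a maximizer of $(1-b)\Pr(c\le b\mid t_i)$; one exists by upper semicontinuity. To \textit{hire} a set $T$ means to pay each member $1-b_i$ for a win and $0$ for a loss, and to give the menu $\{0\}$ to the other bidders. The menu of a member can be any set containing a stand-alone bid for each of its signals. A finite menu ensures that an equilibrium exists. A random set is \textit{harmonic} if its size is $k\in\{1,\dots,n\}$ with probability $1/(kH_n)$, and it is uniform given its size.

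Our first theorem says that \textbf{with perfect bidders, no contract has a better worst case than hiring at random}.

\begin{theorem}\label{th:perfect}
Suppose that the bidders are perfect, and let $\delta>0$.
\begin{enumerate}
\item[(a)] Hiring one uniformly random bidder yields an expected surplus of at least $\OPT/n$ in every market. Hiring a harmonic set yields at least $\OPT/H_n$ in every market with a common landscape. Both bounds hold whichever equilibria are played.
\item[(b)] There is a market with a common landscape in which $W\le(1/H_n+\delta)\OPT$ for all contracts and all equilibria. There is a market in which $W\le(1/n+\delta)\OPT$ for all contracts and all equilibria. In both, $\OPT>0$.
\item[(c)] For every lottery over contracts, there is a market with a common landscape in which the expected surplus is at most $(1/H_n+\delta)\OPT$, whichever equilibria are played, and in which each $Q_z$ is smooth and log-concave with $Q_z'>0$ on $[0,1]$.
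\end{enumerate}
\end{theorem}

The hard markets mix many scales of margin with many scales of winning probability. At almost every pair of scales, a contract makes its bidder either nearly inactive or willing to compete the whole margin away. The buyer then earns something significant only when exactly one bidder of the second kind is present.

\begin{proof}
(a) For every profile of bids,
\[
(1-\max_ib_i)\one\{\max_ib_i\ge c\}\le\sum_i(1-b_i)\one\{b_i\ge c\}.
\]
So $\OPT$ is at most the sum of what the bidders earn when each is hired alone, which proves the first claim.

With a common landscape, let $U_z=\max_b(1-b)Q_z(b)$. Then $\OPT=\E[U_z\one\{S\ne\emptyset\}]$. A bidder $i\in T$ secures $\E[U_z\one\{S\cap T=\{i\}\}]$ by using its stand-alone bids. The payments add up to the buyer's surplus, so $W\ge\E[U_z\one\{|S\cap T|=1\}]$ in every equilibrium. We average over $T$ with Lemma~\ref{lemma:harmonic}.

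\medskip
(b) Fix $\eta\in(0,\frac14]$ and an integer $L\geq 1$, and set $c_k=1-\eta^k$. For $(k,l)\in\{1,\dots,L\}^2$ and $s\ge0$, we call a market a \textit{$(k,l,s)$-cell} if $S$ is deterministic, at most one bidder has a non-constant signal, and the CDF $Q$ of $c$ given the signals always satisfies
\begin{equation}\label{eq:cell}
Q\le s\ \text{ on }[0,c_k),\qquad Q\le\eta^l\ \text{ on }[0,1],\qquad Q\ge\eta^l/2\ \text{ on }[c_{k+1},1].
\end{equation}
Our markets are mixtures of cells whose label is revealed to all bidders. An equilibrium of the mixture is thus an equilibrium in each cell. Given the contracts, Lemma~\ref{lemma:cells} provides $s_0>0$, sets $T_{k,l}$ of bidders, and at most $6nL$ exceptional pairs $(k,l)$.

\textit{Common landscape.} In the cell labeled $(k,l,S)$, let $c=c_k$ with probability $\eta^l$ and $c=2$ otherwise. This is a $(k,l,0)$-cell with coordinated surplus $U_{k,l}=\eta^{k+l}$. Draw $(k,l)$ with probability proportional to $1/U_{k,l}$, and draw a harmonic $S$ independently. Each of the $L^2$ pairs then accounts for the same share of $\OPT$.

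Take a non-exceptional pair. By Lemma~\ref{lemma:harmonic}, $|S\cap T_{k,l}|=1$ has probability at most $1/H_n$. Otherwise Lemma~\ref{lemma:cells} bounds the surplus by $\max(n,4)\eta^{k+l+1}\le2n\eta^{k+l+1}$. Using only $U_{k,l}\ge\eta^{k+l}/8$, we obtain
\begin{equation}\label{eq:ratio}
\frac W\OPT\le\frac1{H_n}+16n\eta+\frac{6n}L .
\end{equation}
It remains to take $\eta$ small and $L$ large.

\textit{Private information.} Fix an integer $J\geq 1$ and take $\eta<1/J$. In the cell labeled $(k,l,i^*)$ all bidders are present, and only $i^*$ observes a number $m$ that is uniform on $\{1,\dots,J\}$. Given $m$, let $c=1-\eta^k/m$ with probability $\eta^l$ and $c=2$ otherwise. This is a $(k,l,0)$-cell with coordinated surplus $\eta^{k+l}H_J/J$. Draw $(k,l)$ as before, and draw $i^*$ uniformly and independently.

A bidder other than $i^*$ contributes at most
\[
\max_b(1-b)\Pr(c\le b)=\max_m\frac{\eta^k}m\cdot\frac mJ\,\eta^l=\frac{\eta^{k+l}}J .
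\]
Take a non-exceptional pair. The event $T_{k,l}=\{i^*\}$ has probability at most $1/n$. Outside it, either $|T_{k,l}|\ge2$ or $i^*\notin T_{k,l}$. In both cases Lemma~\ref{lemma:cells} and $\eta<1/J$ bound the surplus by $2n\eta^{k+l}/J$. Hence
\[
\frac W\OPT\le\frac1n+\frac{2n}{H_J}+\frac{6n}L ,
\]
and we take $J$ and $L$ large.

\medskip
(c) Let $\Phi$ be the standard normal CDF, and define $\alpha_l$ by $\Phi(\alpha_l)=\frac34\eta^l$. We repeat the common landscape construction with
\[
Q_{k,l}(b)=(1-e^{-Kb})\cdot\Phi\big(K(b-1+\eta^k/2)\big)\cdot\Phi(\alpha_l+b/K).
\]
This CDF is smooth and log-concave, with a positive derivative on $[0,1]$. For large $K$ we have $Q_{k,l}(1)\le\eta^l$ and $Q_{k,l}(1-\eta^k/4)\ge\eta^l/2$. Therefore $U_{k,l}\ge\eta^{k+l}/8$, and~\eqref{eq:cell} holds with $s=\Phi(-K\eta^L/2)$. Inequality~\eqref{eq:ratio} follows for every draw of contracts with $s_0\ge s$. As $K\to\infty$, the probability of such a draw tends to $1$. For the other draws we use $W\le\OPT$.
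\end{proof}

We next show that \textbf{small noise does not help if the buyer can only choose the values}. Consider markets with a common landscape in which $(z,S)$ is public and each $Q_z$ is as in Theorem~\ref{th:perfect}(c). Let every $N_i$ equal $N$, the mean-one lognormal CDF of scale $\sigma$, so that $\ln\varepsilon_i\sim\mathcal N(-\sigma^2/2,\sigma^2)$. The buyer chooses $v_1,\dots,v_n\in[0,1]$. For each $(z,S)$, the bids follow the rule of~\cite{heymann2025}:
\begin{equation}\label{eq:naive}
b_i\in\arg\max_{0\le b\le v_i}\ (v_i-b)\,Q_z(b)\prod_{j\in S\setminus\{i\}}N(b/b_j),\qquad i\in S,
\end{equation}
where a factor with $b_j=0$ equals $1$. Let $W_\sigma$ be the supremum of $W$ over the values and the solutions of~\eqref{eq:naive}.

\begin{proposition}\label{prop:values}
In every such market, $\liminf_{\sigma\to0}W_\sigma\ge\OPT/H_n$. For every $\delta>0$ there is one in which $\limsup_{\sigma\to0}W_\sigma\le(1/H_n+\delta)\OPT$.
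\end{proposition}

\begin{proof}
As $\sigma\to0$, the surplus given $(z,S)$ is $r(\max_ib_i)+o(1)$, uniformly in the bids, where $r(b)=(1-b)Q_z(b)\ge0$.

Take $v_i=\one\{i\in T\}$. Best responses are unique by strict log-concavity. They are non-decreasing in the other bids because $x\mapsto\ln N(e^x)$ is concave. So~\eqref{eq:naive} has a solution by Tarski's theorem~\cite{tarski}. If $S\cap T=\{i\}$, then $b_i$ maximizes $r$. Lemma~\ref{lemma:harmonic} now gives the first claim.

For the second, take the market of Theorem~\ref{th:perfect}(c), with $K$ so large that $s\le\eta^{2L+1}$. Along any sequence $\sigma\to0$, pass to a subsequence on which all values and bids converge and the order of the bids is fixed. Let $\bar v_i$ be the limit values. Discard the at most $n$ indices $k$ for which some $\bar v_i$ lies in $[c_k,c_{k+1})$, and set $T_k=\{i:\bar v_i\ge c_{k+1}\}$. Let $a$ be the limit of the highest bid in a remaining cell $(k,l,S)$.

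If $S\cap T_k=\emptyset$, then $a<c_k$. If $S\cap T_k$ contains two bidders $i,j$, with $b_i\le b_j$, we claim that $a\ge\bar v_i\ge c_{k+1}$. Otherwise $\mu=\sup_{a<b<\bar v_i}(\bar v_i-b)Q_{k,l}(b)$ is positive, and the best payoff of $i$ has lower limit at least $\mu$. If $b_i\to a$, its actual payoff has upper limit at most $\mu/2$, because either $b_i=0$ or $N(b_i/b_j)\le N(1)\to\frac12$. If $\lim b_i<a$, its actual payoff tends to $0$. Both cases contradict~\eqref{eq:naive}.

Thus $r(a)\le\eta^{k+l+1}$ unless $|S\cap T_k|=1$, and~\eqref{eq:ratio} holds in the limit.
\end{proof}

\section{Coordination of imperfect bidders}

Fix $\Delta\in(0,\frac14)$. We assume that each $\varepsilon_i$ has a continuous positive density $N_i'$ on $(0,\infty)$, and that
\begin{equation}\label{eq:noise}
\E\big[(1+\varepsilon_i)\one\{|\varepsilon_i-1|>\Delta^2\}\big]\le\rho:=\frac{\Delta^2}{8n^2}.
\end{equation}
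The buyer draws $\omega$ uniformly from $[0,1)$, independently of the market, and forms the grid
\[
\Gamma=\{(m+\omega)\Delta:\ m=1,2,\dots\}\cap[0,1-\Delta].
\]
Let $\chi$ be the continuous function that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is affine in between. Define the \textit{comb}
\[
h(x)=\sum_{g\in\Gamma}(1-g)\,\chi\Big(\frac{x-g}{\Delta^2}\Big).
\]
Its \textit{teeth} $[g-2\Delta^2,g+2\Delta^2]$ are disjoint and lie in $[\Delta/2,1]$. Let $\kappa(\omega)$ be the probability that $c$ falls in a tooth. A given point lies in a tooth with probability at most $4\Delta$, so $\E_\omega\kappa\le4\Delta$.

The \textit{comb contract} has the menu $\Gamma\cup\{0\}$. It pays $0$ if $b_i=0$, and otherwise
\begin{equation}\label{eq:contract}
\one\{i\text{ wins}\}\cdot h'(\hat b_i)\cdot b_i\,\frac{1-N_i(\hat b_i/b_i)}{N_i'(\hat b_i/b_i)}\;-\;\frac\Delta n\,b_i ,
\end{equation}
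with $h'=0$ at the kinks. It is bounded and non-degenerate, and it uses no information on the market.

Our second theorem says that \textbf{the comb contract recovers almost all of the coordinated surplus}. It needs neither smoothness nor log-concavity of the competition.

\begin{theorem}\label{th:imperfect}
Under the assumptions above, give every bidder the comb contract. For every market and every $\omega$:
\begin{enumerate}
\item[(a)] From any pure profile, sequential best-response iterations, in which a bidder moves only for a strict gain, reach a pure equilibrium in finitely many steps.
\item[(b)] Some pure equilibrium satisfies
\begin{equation}\label{eq:guarantee}
W\ge\OPT-4\Delta-\kappa(\omega).
\end{equation}
\item[(c)] If the market has a common landscape, then every equilibrium, and every correlated equilibrium, satisfies~\eqref{eq:guarantee}.
\end{enumerate}
The right-hand side of~\eqref{eq:guarantee} has expectation at least $\OPT-8\Delta$.
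\end{theorem}

\begin{proof}
Write $\vee$ for the maximum. Let $M=c\vee\max_j\hat b_j$ be the clearing price, and let $Y_i=c\vee\max_{j\ne i}\hat b_j$. By Lemma~\ref{lemma:estimator}, the expected payment of bidder $i$, given the market variables and the intended bids, is the conditional expectation of
\begin{equation}\label{eq:marginal}
h(M)-h(Y_i)-\frac\Delta n\,b_i .
\end{equation}
This is also true when $b_i=0$. Since $Y_i$ does not depend on the strategy of $i$, a unilateral deviation changes the deviator's payoff by exactly the change in
\[
\Pi=\E\,h(M)-\frac\Delta n\sum_j\E\,b_j .
\]
There are finitely many pure profiles, which proves (a).

\textit{Removing the noise.} Let $a=\max_jb_j$ be the highest intended bid, and set $\Psi=\E\,h(c\vee a)$. Let $A$ be the event that $|\varepsilon_j-1|\le\Delta^2$ for all $j$. On $A$ the highest submitted bid is within $\Delta^2$ of $a$, and
\[
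h(M)=h(c\vee a).
\]
Indeed, if $a=0$ or $c>a+\Delta^2$, both arguments equal $c$. Otherwise both lie in $[a-\Delta^2,a+\Delta^2]$, where $h$ is constant. The event $A$ is independent of the market and of the intended bids, it fails with probability at most $n\rho$, and $|h|\le1$. Hence, conditionally on the market variables and the intended bids,
\begin{equation}\label{eq:denoise}
\big|\E\,h(M)-h(c\vee a)\big|\le2n\rho=\frac{\Delta^2}{4n}.
\end{equation}

We now compare $\Psi$ with $W$. If the team wins on $A$, then $h(c\vee a)=1-a$ and the realized surplus is at least $1-a-\Delta^2$. If it loses on $A$, then $h(c\vee a)=h(c)$, which vanishes unless $c$ is in a tooth. Outside $A$, the realized surplus falls short of $h(c\vee a)$ by at most
\[
1+\max_j\varepsilon_j\le3\sum_j(1+\varepsilon_j)\one\{|\varepsilon_j-1|>\Delta^2\}.
\]
Therefore
\begin{equation}\label{eq:WPsi}
W\ge\Psi-\kappa-\Delta^2-3n\rho\ge\Psi-\kappa-\tfrac32\Delta^2 .
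\end{equation}

\textit{Rounding.} Let $\Psi^*$ be the maximum of $\Psi$ over the pure profiles that respect the menu. Take any pure profile of perfect bidders. Round each bid in $(0,1-2\Delta]$ up to $\Gamma$, which adds at most $2\Delta$, and replace the other bids by $0$. If the original highest bid $\beta$ lies in $[c,1-2\Delta]$, the new profile has $h(c\vee a)=1-a\ge1-\beta-2\Delta$. Otherwise the original surplus is at most $2\Delta$, while $h\ge0$. So
\begin{equation}\label{eq:rounding}
\Psi^*\ge\OPT-2\Delta .
\end{equation}
By~\eqref{eq:WPsi} and~\eqref{eq:rounding}, it suffices to show that the equilibria in (b) and (c) satisfy
\begin{equation}\label{eq:goal}
\Psi\ge\Psi^*-\Delta-\tfrac12\Delta^2 .
\end{equation}

(b) A pure profile that maximizes $\Pi$ is an equilibrium. The total fee lies in $[0,\Delta]$, so by~\eqref{eq:denoise} every profile satisfies
\[
\Psi-\Delta-\frac{\Delta^2}{4n}\le\Pi\le\Psi+\frac{\Delta^2}{4n}.
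\]
A maximizer of $\Pi$ therefore satisfies~\eqref{eq:goal}.

(c) Fix a correlated equilibrium; mixed equilibria are a special case. For $x$ in the menu, let $\psi_z(x)=\E[h(c\vee x)\mid z]$, and let $a_z$ maximize $\psi_z$ over the menu. As the landscape is common, the expectation of $h(c\vee a)$ given all signals and intended bids is $\psi_z(a)$.

We first show that nobody bids above $a_z$ in context $z$. Suppose otherwise. Among the bids above $a_z$ that some bidder uses with positive probability in context $z$, let $x$ have the smallest value of $\psi_z$, and let $i$ be a bidder that uses it. Let $i$ replace $x$ by $a_z$ in this context. Whenever the replacement occurs, there are three possibilities for the highest intended bid: it stays the same, it falls from $x$ to $a_z$, or it falls from $x$ to another used bid above $a_z$. By the choice of $a_z$ and $x$, $\psi_z(a)$ does not decrease in any of them. By~\eqref{eq:denoise}, the conditional expectation of $h(M)$ falls by at most $\Delta^2/(2n)$. Since $x-a_z\ge\Delta$, the fee falls by at least $\Delta^2/n$. By~\eqref{eq:marginal} the deviation is strictly profitable, a contradiction.

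Now let bidder $i$ deviate to $a_z$ whenever $i\in S$. By the previous step, the highest intended bid becomes exactly $a_z$ on this event. The deviation is not profitable, so
\[
\E\big[(\psi_z(a_z)-\psi_z(a))\one\{i\in S\}\big]\le\frac\Delta n+\frac{\Delta^2}{2n}.
\]
The integrand is nonnegative, so summing over $i$ gives
\[
\Psi^*-\Psi=\E\big[(\psi_z(a_z)-\psi_z(a))\one\{S\ne\emptyset\}\big]\le\Delta+\tfrac12\Delta^2 .\qedhere
\]
\end{proof}

\begin{corollary}[Lognormal noise]\label{cor:lognormal}
Let each $\varepsilon_i$ be mean-one lognormal with scale $\sigma_i\in(0,\sigma]$, where $\sigma<1$ and $\tau:=\sigma\sqrt{32\ln(16n^2/\sigma)}<\frac1{16}$. Then Theorem~\ref{th:imperfect} applies with $\Delta=\sqrt\tau$, and the expected loss in (b) and (c) is at most
\[
20\,\sigma^{1/2}\big(\ln(16n^2/\sigma)\big)^{1/4}.
\]
\end{corollary}

\begin{proof}
We have $2\sigma\le\tau$ and $\sigma^2\le\tau/2$. If $|\varepsilon_i-1|>\tau$, then $|\ln\varepsilon_i|>\tau/2$, so $|\ln\varepsilon_i\pm\sigma_i^2/2|>\tau/4$. The variable $\ln\varepsilon_i$ has law $\mathcal N(-\sigma_i^2/2,\sigma_i^2)$, and has law $\mathcal N(\sigma_i^2/2,\sigma_i^2)$ under the measure weighted by $\varepsilon_i$. So the left-hand side of~\eqref{eq:noise} is at most
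\[
4e^{-\tau^2/(32\sigma^2)}=\frac{\sigma}{4n^2}\le\frac{\tau}{8n^2}.
\]
Finally, $8\cdot32^{1/4}<20$.
\end{proof}

In the two markets of Theorem~\ref{th:perfect}(b), the attainable fraction of $\OPT$ is thus discontinuous at $\sigma=0$. It is at most $1/H_n+\delta$ or $1/n+\delta$ without noise, and it tends to $1$ as $\sigma\downarrow0$.

The contract also applies when the bidders hold different estimates of the value, the situation in which the winner's curse arises.

\begin{corollary}[Unknown value]
Fix a market in which the value is a random variable $V\in[0,1]$, arbitrarily correlated with $(c,S,t_1,\dots,t_n)$ and revealed after the auction to the winner only. Replace the value $1$ by $V$ in $W$, in $\OPT$ and in $h$. With the noise of Corollary~\ref{cor:lognormal}, the best pure equilibrium has expected surplus at least $\OPT-o(1)$ as $\sigma\to0$.
\end{corollary}

\begin{proof}
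The payment~\eqref{eq:contract} involves $V$ only after a win. We apply Lemma~\ref{lemma:estimator} conditionally on $V$. The proofs of~\eqref{eq:denoise},~\eqref{eq:WPsi} and of~\eqref{eq:goal} in case (b) use only that $|h|\le1$, that $h=V-g$ within $\Delta^2$ of $g\in\Gamma$, and that $h$ vanishes off the teeth. So it remains to bound $\Psi^*$.

For a profile on the menu, $\Psi$ is within $\kappa$ of the surplus that the profile yields without noise. In the definition of $\OPT$ we may exclude the bid $1$, since replacing it by $0$ never lowers the realized surplus. Fix a pure profile with bids below $1$, and let $\beta$ be its highest bid. For small $\Delta$, rounding its positive bids up to $\Gamma$ changes its surplus by at most $2\Delta+\Pr(\beta<c\le\beta+2\Delta)$. This tends to $0$, and so does $\E_\omega\kappa$.
\end{proof}

The comb contract has a statistical cost. Its payments are bounded by $1+\Delta^{-2}/\min_{[\Delta/2,1/\Delta]}N_i'$, which is exponentially large for lognormal noise. Deliberate exploration makes the bound polynomial. For instance, let $\varepsilon_i$ be exponential of mean $1/\Delta$ with probability $\rho\Delta/4$, and otherwise draw it from a continuous density supported on $[1-\Delta^2,1+\Delta^2]$. Then~\eqref{eq:noise} holds and the payments are $O(n^2/\Delta^6)$. We do not know whether the exponent $1/2$ in Corollary~\ref{cor:lognormal} is optimal. Without a common landscape, we make no claim about the worst equilibrium.

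\section{Technical lemmata}

\begin{lemma}\label{lemma:harmonic}
If $R$ is harmonic and $T$ is a fixed non-empty set of bidders, then $\Pr(|R\cap T|=1)=1/H_n$.
\end{lemma}

\begin{proof}
A given set of size $k\geq 1$ has probability
\[
\frac{(k-1)!\,(n-k)!}{n!\,H_n}=\frac1{H_n}\int_0^1x^k(1-x)^{n-k}\,\frac{dx}x .
\]
Summing over the sets that meet $T$ exactly once gives $H_n^{-1}\int_0^1|T|(1-x)^{|T|-1}dx=1/H_n$.
\end{proof}

The next lemma uses the cells of~\eqref{eq:cell}. The \textit{contribution} of bidder $i$ to $W$ is $\E[(1-b_i)\one\{i\text{ wins}\}]$.

\begin{lemma}\label{lemma:cells}
Fix $\eta$, $L$ and contracts for $n$ perfect bidders. There exist $s_0\in(0,\eta^{2L+1}]$, sets $T_{k,l}$ of bidders, and a set of at most $6nL$ exceptional pairs with the following property. If $(k,l)$ is not exceptional and $s\le s_0$, then in every equilibrium of every $(k,l,s)$-cell:
\begin{enumerate}
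\item[(i)] each bidder outside $T_{k,l}$ contributes at most $\eta^{k+l+1}$;
\item[(ii)] if $|S\cap T_{k,l}|\ge2$, then $W\le4\eta^{k+l+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one bidder; all its bids below belong to its menu. Its contract pays $p(b)$ for a loss and $p(b)+d(b)$ for a win. Given its signal, it maximizes $p(b)+d(b)G(b)$, where $G(b)$ is its probability of winning. In a $(k,l,s)$-cell with $s\le\eta^{2L+1}$,
\begin{equation}\label{eq:G}
0\le G\le\eta^l\ \text{ on }[0,1],\qquad G\le\eta^{2L+1}\ \text{ on }[0,c_k).
\end{equation}
Let $Z_k=\sup\{p(b):b<c_k\}$. For $k\ge1$ and $l\ge0$, call the bidder \textit{keen} at $(k,l)$ if some $b\ge c_k$ satisfies
\[
d(b)>0\qquad\text{and}\qquad p(b)+\eta^ld(b)>Z_k .
\]
A keen bidder remains keen when $k$ or $l$ decreases. Let $T_{k,l}$ be the set of bidders that are keen at $(k+1,l+1)$.

\textit{Exceptional pairs.} A pair $(k,l)$ is exceptional if one of the following holds for some bidder.
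\begin{enumerate}
\item[(E1)] The bidder is keen at $(k,l-1)$ but not at $(k+1,l+1)$.
\item[(E2)] Some $b\in[c_k,c_{k+1})$ with $d(b)=0$ maximizes $p$ over the set $\{d=0\}$.
\item[(E3)] Some $b\in[c_k,c_{k+1})$ with $d(b)<0$ maximizes $p+dG$ for a function $G$ that satisfies~\eqref{eq:G} and $G(b)\ge\eta^{l+1}$.
\end{enumerate}
We count these pairs for one bidder. By monotonicity of keenness, (E1) cannot hold both at $(k,l)$ and at $(k+m,l+2m)$ with $m\ge1$. It therefore holds at most once for each value of $2k-l$, which gives fewer than $3L$ pairs. By non-degeneracy, (E2) holds for at most one $k$, which gives at most $L$ pairs.

Suppose that (E3) holds at $(k,l)$ with $(b,G)$ and at $(k',l')$ with $(\tilde b,\tilde G)$, where $k<k'$ and $l'<l$. Then $\tilde G(b)\le\eta^{2L+1}<G(b)$ and $G(\tilde b)\le\eta^l\le\tilde G(\tilde b)$. As $d(b)$ and $d(\tilde b)$ are negative,
\begin{align*}
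p(b)+d(b)\tilde G(b)&>p(b)+d(b)G(b)\\
&\ge p(\tilde b)+d(\tilde b)G(\tilde b)\ \ge\ p(\tilde b)+d(\tilde b)\tilde G(\tilde b).
\end{align*}
This contradicts the optimality of $\tilde b$. So (E3) holds at most once for each value of $k+l$, which gives fewer than $2L$ pairs. In total there are at most $6nL$ exceptional pairs.

\textit{Proof of (i).} Take a non-exceptional pair and a bidder in $S\setminus T_{k,l}$. Since (E1) fails, the bidder is not keen at $(k,l-1)$. We claim that, for $s_0$ small enough, no element of $D=\{b\ge c_k:d(b)>0\}$ is a best response. Suppose that $D$ is non-empty. Every $b\in D$ has $p(b)<Z_k$, and its payoff is at most
\[
p(b)+\eta^ld(b)=(1-\eta)p(b)+\eta\big(p(b)+\eta^{l-1}d(b)\big)\le(1-\eta)p(b)+\eta Z_k .
\]
Let $\bar p=\sup_Dp\le Z_k$. If $\bar p=Z_k$, the supremum of the payoffs over $D$ is at least $Z_k$, while each $b\in D$ earns strictly less. If $\bar p<Z_k$, each $b\in D$ earns at most $Z_k-(1-\eta)(Z_k-\bar p)$, while the supremum of the payoffs below $c_k$ is at least $Z_k-s\|d\|_\infty$. It then suffices that
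\[
s_0\|d\|_\infty<(1-\eta)(Z_k-\bar p).
\]
There are finitely many such conditions, and they depend only on the contracts, $\eta$ and $L$. This proves the claim.

Now let $b$ be a best response. If $b<c_k$, then $G(b)\le\eta^{2L+1}$. If $b\ge c_{k+1}$, then $1-b\le\eta^{k+1}$ and $G(b)\le\eta^l$. If $b\in[c_k,c_{k+1})$, the claim excludes $d(b)>0$ and the failure of (E2) excludes $d(b)=0$; the failure of (E3) then gives $G(b)<\eta^{l+1}$. In all three cases $(1-b)G(b)\le\eta^{k+l+1}$.

\textit{Proof of (ii).} Let $\theta$ be the probability that all bids are below $c_{k+1}$. Splitting according to the position of the highest bid gives
\[
W\le s+\theta\eta^{k+l}+\eta^{k+l+1}.
\]
So it suffices to prove that $\theta\le2\eta$. Suppose that $\theta>2\eta$.

At most one bidder has a non-constant signal, so the signal and bid of each bidder are independent of the other bids. For every bidder in $S$ and every signal, it follows that $G(b)\ge\theta\eta^l/2\ge\eta^{l+1}$ when $b\ge c_{k+1}$. A member of $S\cap T_{k,l}$ can therefore earn at least $Z_{k+1}+\gamma$, for some $\gamma>0$ that does not depend on its signal. Each of its best responses $b<c_{k+1}$ has $p(b)\le Z_{k+1}$, and hence
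\begin{equation}\label{eq:floor}
G(b)\ge\gamma/\|d\|_\infty>0 .
\end{equation}

Take $i<j$ in $S\cap T_{k,l}$, and let $x_i,x_j$ be the minima of the supports of their bids. Both are below $c_{k+1}$, since $\theta>0$. Bidder $i$ wins with the bid $b$ with probability at most $\Pr(b_j\le b)$, and it has best responses in $[x_i,x_i+\xi)$ for every $\xi>0$. By~\eqref{eq:floor} and right-continuity, $\Pr(b_j\le x_i)>0$. In the same way, $\Pr(b_i\le x_j)>0$. So $x_i=x_j$, and both bidders use this bid with positive probability. But $j$ never wins with it, because $i$ bids at least as much and has priority in ties. This contradicts~\eqref{eq:floor}.
\end{proof}

\begin{lemma}\label{lemma:estimator}
Let $X>0$ have CDF $F$ and a positive density $f$ on $(0,\infty)$. Let $h$ be Lipschitz with compact support. Then for every $y\ge0$,
\[
\E\Big[\one\{X>y\}\,h'(X)\,\frac{1-F(X)}{f(X)}\Big]=\E\,h(X\vee y)-h(y).
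\]
\end{lemma}

\begin{proof}
The left-hand side is $\int_y^\infty h'(x)(1-F(x))\,dx$. So is the right-hand side, by Fubini's theorem, because $h(X\vee y)-h(y)=\int_y^\infty h'(x)\one\{X>x\}\,dx$.
\end{proof}

We end by explaining why the market comes after the contracts in Theorem~\ref{th:perfect}(c). If the buyer knows a positive lower bound on the probability that a low bid wins, a large fine lets a bidder detect its teammates. The reserve prices in Theorem~\ref{th:perfect}(b) rule this out.

\begin{lemma}[Known markets without reserve price]
Consider a market with a common landscape in which $(z,S)$ is public and $Q_z(b)>0$ for all $z$ and all $b>0$. Then some contracts for perfect bidders admit an equilibrium with $W=\OPT$.
\end{lemma}

\begin{proof}
Choose a stand-alone bid $b_z\in(0,1)$ for each context, and a number $b_0\in(0,\min_zb_z)$. Let $q=\min_zQ_z(b_0)>0$. Hire all the bidders, with one change: the bid $b_0$ pays $2$ for a loss and $-2/q$ for a win. Let the smallest index in $S$ bid $b_z$, and let the other members of $S$ bid $b_0$. The latter earn $2$, the largest possible payment. The former would win the tie at $b_0$, so it would earn at most $2-2Q_z(b_0)/q\le0$ there. No other bid earns it more than $b_z$ does.
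\end{proof}

\end{document}
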